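# Replica-CD: Linearly Convergent Constrained Learning below the Monte Carlo Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose Replica-CD, a maximum likelihood algorithm for exponential families over constrained discrete spaces. Like XOR-CD (Ding et al., 2021), it uses random parity constraints and an NP oracle. Its bound on the likelihood gap halves in every iteration, with no residual term and no assumption on variance or curvature. For $d$ parameters, it reaches gap $\epsilon$ with polylogarithmically many oracle queries, which together contain $\tilde O(d/\sqrt\epsilon)$ copies of the model. The bound stated for XOR-CD needs order $1/\epsilon^2$ copies. We prove that $\Omega(d/\sqrt\epsilon)$ copies are necessary when the model is a black box. Methods that use only model samples or single-copy queries need $\Omega(d/\epsilon)$.

## 1. Introduction

Many generative models must respect hard constraints. A route has to visit each location once, and a sequence alignment has to be a path. An exponential family supported on the valid structures meets such requirements automatically, but its likelihood involves a sum over all of them.

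Ding et al. (2021) address this problem with XOR-CD, a stochastic gradient method whose model samples come from an NP oracle. Their main theorem bounds the likelihood gap after $T$ steps by a term of order $1/T$ plus sampling noise. Better samplers and optimizers can improve on this bound, but they remain subject to the Monte Carlo cost of order $d/\epsilon$.

An NP oracle can do more than draw samples. One query may contain many replicas of the model, coupled through shared variables. We use such queries and charge for every replica. Replica-CD improves on earlier guarantees in three ways:

1. **Geometric Convergence to the Global Optimum.** The gap after $t$ iterations is at most $\Delta_0 2^{-t}$. The parameter radius, the size of the features and the number of variables affect the oracle cost only through logarithms.
2. **A Quadratic Gain over Monte Carlo.** The total number of copies is $\tilde O(d/\sqrt\epsilon)$. Constant-factor XOR sampling suffices, and its bias leaves no error floor.
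3. **Optimality.** A lower bound matches this cost in both $d$ and $\epsilon$, up to logarithmic factors.

## 2. Preliminaries

### 2.1. Exponential Family Models

Let $\mathcal X\subseteq\{0,1\}^n$ be the set of valid structures, and let

$$P_\theta(x)=c(x)e^{\theta\cdot\phi(x)-\Lambda(\theta)},\qquad \Lambda(\theta)=\log\sum_{x\in\mathcal X}c(x)e^{\theta\cdot\phi(x)},\qquad \phi(x)\in\mathbb R^d.$$

The data $x_1,\dots,x_N\in\mathcal X$ enter only through $\mu=\frac1N\sum_i\phi(x_i)$, which is given as input. The average log likelihood is $l(\theta)=\theta\cdot\mu-\Lambda(\theta)+\text{constant}$. Let $\theta^*$ maximize $l$ over $\Theta=[-R,R]^d$, and put $OPT=l(\theta^*)$. This is the unconstrained maximum whenever $\Theta$ contains an unconstrained maximizer.

An *evaluation* of the model at $x$ reports whether $x\in\mathcal X$ and, if so, returns $\log c(x)$ and $\phi(x)$. The returned numbers are multiples of $2^{-b}$ of magnitude at most $B$. Here $R,B,b$ are positive integers and $N\le 2^b$. For an accuracy $\epsilon\in(0,1)$ and a failure probability $\gamma\in(0,1)$, put

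$$L=\left\lceil\log\frac{4ndbRB}{\epsilon\gamma}\right\rceil .$$

The notation $\tilde O$ hides powers of $L$. A number is *moderate* if it lies between $e^{-O(L)}$ and $e^{O(L)}$. *With high probability* means with failure probability at most $e^{-C'L}$, where any constant $C'$ can be obtained by enlarging the other constants. We write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. Unmarked norms are Euclidean.

### 2.2. Contrastive Divergence Learning

Contrastive divergence (Hinton, 2002) follows the gradient $\mu-\mathbb E_{P_\theta}\phi$, replacing the expectation by an average over generated samples. XOR-CD uses a sampler whose probabilities are within a factor $\delta\le\sqrt2$ of $P_\theta$. In its authors' notation, Theorem 2 of Ding et al. (2021) states

$$OPT-\mathbb E\,l(\overline{\theta_T})\le\frac{\delta\|\theta_0-\theta^*\|^2}{2\eta T}+\frac{\eta(\sigma_2^2+\varepsilon^2)}{K}+\frac{\eta\sigma_1^2}{\delta M}.\tag{1}$$

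Here $\eta$ is the step size, $K$ and $M$ are batch sizes, and $\sigma_1,\sigma_2,\varepsilon$ are moment bounds. Making the right side at most $\epsilon$ requires $TK=\Omega(1/\epsilon^2)$ model samples.

We do not use (1), and it does not follow from the factor-$\delta$ guarantee alone. To see this, take $\mathcal X=\{0,1\}$, $c=1$, $\phi(x)=x$ and $\mu=1/2$. A sampler that returns $P_{\theta+\log\delta}$ meets the guarantee. Start at $\theta_0=-\log\delta$, fix $T$, and let $K,M\to\infty$. The left side of (1) tends to $\log\cosh(\frac12\log\delta)$, which is positive for $\delta>1$. The right side tends to $O(1/T)$.

### 2.3. XOR Sampling

A *query* is a Boolean circuit that may contain gates evaluating the model. As a SAT solver does, the oracle returns an arbitrary satisfying input or reports that none exists. The *width* of a query is its number of evaluation gates. The *cost* of an algorithm is the sum of the widths of its queries plus the number of evaluations it makes directly. The queries of XOR-CD have width one, so this measure extends its query count.

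We need the following form of the standard hashing guarantee (Stockmeyer, 1983; Valiant & Vazirani, 1986; Ermon et al., 2013). Section A gives a proof.

**Theorem 1.** *Let $\omega:\{0,1\}^m\to\{0\}\cup[2^{-m},2^m]$ be nonzero. Suppose a circuit of width $K$ recognizes the zeros of $\omega$ and elsewhere computes a power of two within a factor $2$ of $\omega$. For $0<\gamma'<1/2$, one can produce a number $\hat\omega$ and a string $z$ using $O(\log^2(m/\gamma'))$ queries of width $K$, with the following guarantee. On a success event of probability at least $1-\gamma'$, the number $\hat\omega$ is within a factor $16$ of $\|\omega\|_1$. For every set $F$,*

$$\Pr[\text{success and }z\in F]\le 8\,\omega(F)/\|\omega\|_1 .$$

Applying the theorem to a product weight draws a whole batch in one call. Any high-probability property of independent samples then holds for that batch.

## 3. Replica Contrastive Divergence

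Replica-CD works with a *virtual sample* of about $d/\epsilon$ points. A hash function defines this sample, and the algorithm never lists it.

We first treat the normalizing constant as a parameter. Put $p=d+1$, $Y=\Theta\times\mathbb R$, $a(x)=(\phi(x),1)$ and $\bar a=(\mu,1)$. For $y=(\theta,\beta)\in Y$, define

$$w_y(x)=c(x)e^{a(x)\cdot y},\qquad W(y)=\sum_x w_y(x),\qquad G(y)=W(y)-\bar a\cdot y .$$

The convex function $G$ is minimized on $Y$ at $y^*=(\theta^*,-\Lambda(\theta^*))$, because

$$\Gamma(y):=G(y)-G(y^*)=\big[OPT-l(\theta)\big]+\big[W(y)-1-\log W(y)\big].\tag{2}$$

Both brackets are nonnegative, so it suffices to make $\Gamma$ small.

Suppose the current point has $\Gamma\le\Delta$. Set $\lambda=D/\Delta$, where $D$ is of order $pL$. The virtual sample $\Pi$ imitates a Poisson process of pairs $i=(x,u)\in\mathcal X\times\mathbb R_{>0}$ with intensity $\lambda$. Section B gives the finite construction. Write

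$$a_i=a(x),\qquad s_i(y)=\log\frac{w_y(x)}{u},\qquad S(y)=\{i\in\Pi:s_i(y)>0\}.$$

Since $\int_0^\infty(\log(w/u))_+\,du=w$, the convex function

$$\hat G(y)=\sum_{i\in\Pi}s_i(y)_+-\lambda\,\bar a\cdot y$$

estimates $\lambda G(y)$. It has the subgradient $\sum_{i\in S(y)}a_i-\lambda\bar a$, which is the usual contrast between model samples and data.

A step from $y^\circ$ has two parts. The routine XOR-Sum first estimates $\sum_{i\in S(y^\circ)}a_i$ by a vector $\hat g$. The oracle is then used to minimize, over $Y$,

$$\Psi(y)=(\hat g-\lambda\bar a)\cdot(y-y^\circ)+\kappa\|y-y^\circ\|^2+\sum_{i\in\Pi}\tilde s_i(y)_+,\qquad
\tilde s_i=\begin{cases}-\frac54s_i,&i\in S(y^\circ),\\ s_i,&\text{otherwise.}\end{cases}\tag{3}$$

Only points that enter or leave $S$ contribute to the last sum. For $\Delta\le1$ there are $\tilde O(d/\sqrt\Delta)$ such points at the minimizer, although $S$ may have $\tilde O(d/\Delta)$ members.

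**Algorithm 1** Replica-CD

*Input:* the model, $\mu$, $R$, $\epsilon$, $\gamma$. The parameters $D$, $\kappa$ and $J=O(L)$ are set in Section B.

1. Let $\Delta_0$ be the least power of two with $\Delta_0\ge n+2B$. Set $T=\lceil\log_2(\Delta_0/\epsilon)\rceil$ and $y=(0,-n-B)$.
2. For $t=1,\dots,T$:
   - Set $\Delta=\Delta_02^{1-t}$ and draw a new hash function defining $\Pi$.
   - Repeat $J$ times: compute $\hat g=\text{XOR-Sum}(S(y))$, then replace $y$ by an approximate minimizer of (3) with $y^\circ=y$, as in Lemma 3.
   - Let $\theta_t$ be the first $d$ coordinates of $y$.
3. Return $\theta_T$.

If a subroutine reports failure or exceeds its resource bound, the algorithm returns $0$.

### 3.1. Linear Convergence to the Global Optimum

**Theorem 2. (main)** *For every model and data set as in Section 2.1, with probability at least $1-\gamma$,*

$$OPT-l(\theta_t)\le\Delta_0\,2^{-t}\qquad\text{for all }t=1,\dots,T.$$

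*In particular, $OPT-l(\theta_T)\le\epsilon$. Replica-CD makes $O(L^5)$ queries, each of width $O(L^3d/\sqrt\epsilon)$, and its cost is*

$$O\!\left(L^8\,\frac{d}{\sqrt\epsilon}\right).$$

*Its running time outside the oracle and the total size of its queries are $\epsilon^{-1/2}\,\mathrm{poly}(n,d,b,L)$, with each evaluation counted as one gate.*

The gap is at most $4dRB$ throughout $\Theta$. Taking $\gamma=\epsilon/(4dRB)$ therefore also gives $OPT-\mathbb E\,l(\theta_T)\le2\epsilon$, a guarantee of the same form as (1).

The main difficulty is to sum a set of vectors at far less than the cost of listing them. The error must also be small relative to the vectors themselves, or a condition number will appear. The next theorem expresses the error as a slight reweighting of the summands.

**Theorem 3.** *Let $S$ be a set of at most $M$ strings of length $\mathrm{poly}(n,L)$, where $M\ge p$. Suppose a circuit of width one decides whether $i\in S$ and computes a vector $a_i\in\mathbb R^p$ with dyadic entries of $O(b+L)$ bits. Let $\tau,\kappa\le1$ be powers of two. Assume that $M,\tau,\kappa$ and all $\|a_i\|$ are moderate, with known bounds. XOR-Sum makes $O(L^3)$ queries of width $O(L^{3/2}\sqrt{Mp}/\tau)$. With high probability it returns $\hat g$ such that, for some numbers $h_i$ and some vector $\xi$,*

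$$\hat g=\sum_{i\in S}(1+h_i)a_i+\xi,\qquad |h_i|\le\tau,\qquad\sum_ih_i^2\le\tau^2p,\qquad\|\xi\|\le\kappa\sqrt p .\tag{4}$$

The supplementary materials contain full proofs of both theorems. We outline the idea of Theorem 3 here.

After a linear change of variables, the vectors $u_i$ are nearly isotropic, so $\sum_i\|u_i\|=O(\sqrt{Mp})$. Let $g$ be their sum and $\hat g$ the current estimate. We jointly sample a direction $v$ and a list $i_1,\dots,i_k$ of variable length, with weight

$$e^{-\|v\|^2/2-q\,v\cdot\hat g}\;\frac{q^k}{k!}\prod_{j\le k}\big(o_{i_j}+v\cdot u_{i_j}\big),$$

where the offset $o_i$ is of order $\sqrt L\,\|u_i\|$. Summing over lists gives an exponential, so the marginal of $v$ is Gaussian with mean $q(g-\hat g)$. One sample thus determines $g$ up to Gaussian noise of scale $1/q$, at a cost proportional to $q$ rather than $q^2$. The obstacle is that some factors may be negative. We truncate them and control the resulting distortion with a margin bound and Gaussian isoperimetry.

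### 3.2. Replication Improves Learning

The cost in Theorem 2 is optimal up to logarithmic factors, and sampling cannot achieve it.

**Theorem 4.** *For every $d\ge1$ and $0<\epsilon\le10^{-4}$, there is a family of models with $R=B=b=1$, $\mu=0$ and $n=O(\log(d/\epsilon))$ with the following property. Suppose an algorithm reaches gap $\epsilon$ with probability at least $2/3$, for every model in the family and every valid oracle.*

1. *If it accesses the model only through evaluations and queries, its worst-case cost is $\Omega(d/\sqrt\epsilon)$.*
2. *If all its queries also have width at most one, its worst-case cost is $\Omega(d/\epsilon)$. This remains true if it may draw exact samples from $P_\theta$, at adaptively chosen $\theta\in\Theta$, for unit cost each.*

Part 2 covers XOR-CD with any step sizes, batch sizes, momentum or preconditioning.

## 4. Related Work

XOR-CD belongs to a line of hashing-based gradient methods that includes XOR-SGD (Ding & Xue, 2021) and XOR-PGD (Ding et al., 2022). Sampler bias can be removed by exact generation with an NP oracle (Bellare et al., 2000). Stochastic approximation under strong convexity (Bach & Moulines, 2011) and Monte Carlo maximum likelihood (Geyer & Thompson, 1992) then have the usual $1/\epsilon$ scaling. Glaser et al. (2024) prove parametric rates for contrastive divergence under regularity assumptions. Singh & Vishnoi (2014) reduce maximum entropy problems to approximate counting, which with standard counters gives cost polynomial in $1/\epsilon$. Straszak & Vishnoi (2019) obtain polylogarithmic dependence on $1/\epsilon$ from an exact counting oracle, which an NP oracle is not known to provide.

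Replication is a classical way to sharpen a single approximate count (Stockmeyer, 1983), and it already gives a quadratic gain over sampling for one scalar. Xue et al. (2016) use replicas with shared variables for marginal MAP. Theorem 3 obtains the gain for all coordinates together. Its closest analogue known to us is the quantum mean estimator of Cornelissen et al. (2022), which also recovers a mean from a linear function of an auxiliary direction. Oracles that return witnesses are studied by Delannoy & Meel (2022) and Chakraborty et al. (2023).

Several ingredients come from earlier work. The function $G$ is the Poisson transform of the likelihood (Barthelmé & Chopin, 2015), and the virtual sample follows the Poisson process view of sampling (Maddison, 2016). Combining a gradient estimate with a Bregman term follows Shamir et al. (2014), and we use the three-point argument of Chen & Teboulle (1993). Small certificates for large convex programs appear in Clarkson (1995). The preconditioning in Section B.4 is due to Li et al. (2013) and Kapralov et al. (2014). The margin bound there is a perceptron covering argument as in Zhang (2002). The first lower bound adapts the standard sensitivity bound for narrow DNFs (see Boppana, 1997).

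## 5. Conclusion

Replica-CD learns a constrained exponential family to likelihood gap $\epsilon$ using $\tilde O(d/\sqrt\epsilon)$ copies of the model. This cost is optimal up to logarithmic factors for black-box models. The result is theoretical, and we report no experiments. A practical solver may find one wide query harder than many narrow ones, and we have not optimized the constants or the powers of $L$.

# Supplementary Materials

## A. XOR Sampling with Weights

*Proof of Theorem 1.* Multiply the computed approximation of $\omega$ by $2^{m+1}$ to obtain an integer weight $\omega'$. Let $\mathcal U=\{(z,j):0\le j<\omega'(z)\}$. Impose $k$ parity constraints given by a random Toeplitz matrix and a random right side. The elements of $\mathcal U$ survive pairwise independently, and the expected number of survivors is $\mu_k=|\mathcal U|2^{-k}$.

By Markov's and Chebyshev's inequalities, a survivor exists with probability at most $1/4$ if $\mu_k\le1/4$, and at least $3/4$ if $\mu_k\ge4$. Bisection on $k$ with majority votes therefore finds, except with probability $\gamma'/2$, a value with $\mu_k>1/4$ and $\mu_{k+1}<4$. Then $2^k$ is within a factor $8$ of $|\mathcal U|$. Output $\hat\omega=2^{k-m-1}$.

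Now use $k+4$ fresh constraints, so that $1/64<\mu_{k+4}<1/2$. Two queries decide whether there is exactly one survivor and find it. Each element is the unique survivor with probability between $2^{-k-5}$ and $2^{-k-4}$. A trial thus succeeds with probability at least $1/128$. Given success, each element has probability at most $2/|\mathcal U|$.

Make $O(\log(1/\gamma'))$ trials and output the string $z$ from the first successful one. Passing from $\omega'$ back to $\omega$ costs another factor $4$ in the probability bound. □

Fast polynomial multiplication evaluates the parity constraints with a circuit of size $m\,\mathrm{polylog}(m)$.

## B. Proofs

We state three lemmas about one iteration before proving the theorems. Fix $\Delta\in[\epsilon,\Delta_0]$, and write $w^*=w_{y^*}$ and $Y_\Delta=\{y\in Y:\Gamma(y)\le3\Delta\}$.

**Lemma 1.** *Every $y\in Y_\Delta$ satisfies*

$$\sum_x\big(\sqrt{w_y(x)}-\sqrt{w^*(x)}\big)^2\le3\Delta,\qquad W(y)\le2+6\Delta,\qquad\|w_y-w^*\|_1\le2\sqrt{3\Delta}+3\Delta .$$

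*A known moderate integer $A$ bounds $\|y\|$ on $Y_\Delta$, as well as $\|\bar a\|$ and all $\|a(x)\|$.*

**The virtual sample.** Let $D$ be a power of two and $\lambda=D/\Delta$. Let $\pi$ be the largest power of two not exceeding $2^{-n}/(4A^2)$, and put $\alpha=\pi/\lambda$. For $1\le\ell\le\lceil(2+6\Delta)/\alpha\rceil$, a fixed procedure computes a dyadic number $t_\ell$ of $O(n+L)$ bits such that

$$\ell\alpha\le e^{t_\ell}\le(\ell+1)\alpha .$$

For $i=(x,\ell)$ with $x\in\mathcal X$, set $s_i(y)=\log w_y(x)-t_\ell$. Each pair belongs to $\Pi$ with probability $\pi$, and these events are $k$-wise independent. A random polynomial of degree less than $k$ over a field of size $2^{O(n+L)}$ implements this choice. Membership in $\Pi$ and in $S(y)$ is then decided by circuits of width one. Define

$$\hat\Gamma(y)=\hat G(y)-\hat G(y^*),\qquad Z_i(y)=s_i(y)_+-s_i(y^*)_+,\qquad \psi(z)=\min(z^2,|z|).$$

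**Lemma 2.** *There are an absolute constant $C$ and choices of $k$ and $D$ of order $pL$ with the following property. Put $M=\lceil C(\lambda+D)\rceil$ and $K=\lceil C(D/\sqrt\Delta+D)\rceil$. With high probability, every $y\in Y_\Delta$ satisfies:*

- *(a) $|\hat\Gamma(y)-\lambda\Gamma(y)|\le D/100$.*
- *(b) $\sum_{i\in\Pi}\psi(Z_i(y))\le CD$.*
- *(c) $|S(y)|\le M$.*
- *(d) At most $K$ members of $\Pi$ have $s_i(y)s_i(y^*)\le0$.*

**Lemma 3.** *Assume the event of Lemma 2. Suppose that $y^\circ$ and the minimizer $y^+$ of (3) over $Y$ both lie in $Y_\Delta$. Let $\kappa$ and $\eta$ be moderate, and let $\|\hat g\|\le e^{O(L)}$. Then $O(L)$ queries of width $2K$ yield a point $y'\in Y$, with dyadic coordinates of $O(L)$ bits, such that*

$$w_{y'}\le w_{y^+}\ \text{pointwise},\qquad \lambda A\|y'-y^+\|\le\eta .$$

### B.1. Proof of Lemma 1

Optimality gives $\nabla G(y^*)\cdot(y-y^*)\ge0$. Together with $\log r\le2(\sqrt r-1)$, this yields

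$$\Gamma(y)\ge\sum_x\Big(w_y-w^*-w^*\log\frac{w_y}{w^*}\Big)\ge\sum_x\big(\sqrt{w_y}-\sqrt{w^*}\big)^2 .$$

Since $W(y^*)=1$, the triangle inequality gives $\sqrt{W(y)}\le1+\sqrt{3\Delta}$. Cauchy–Schwarz gives $\|w_y-w^*\|_1\le\sqrt{3\Delta}\,(\sqrt{W(y)}+1)$. These imply the three inequalities.

By (2), $\log W(y)\ge-1-3\Delta$. Also $\beta=\log W(y)-\Lambda(\theta)$ and $|\Lambda(\theta)|\le n+B+dRB$. Hence $|\beta|$ is bounded by an explicit polynomial in $n,d,R,B$. The same is true of $\|\theta\|$, $\|a(x)\|$ and $\|\bar a\|$. □

### B.2. Proof of Lemma 2

*A tail bound.* We use the moment method for limited independence (Schmidt et al., 1995). Let $k$ be even. Given real numbers $z_i$ indexed by all pairs, put $X=\sum_{i\in\Pi}z_i-\pi\sum_iz_i$. We claim that

$$\Pr\big[|X|>2\sqrt{kV}\big]\le2e^{-k}\qquad\text{if }V\ge\max\Big(4k,\ \pi\sum_iz_i^2e^{|z_i|/2}\Big).\tag{5}$$

The moment $\mathbb EX^k$ is the same as under full independence. In that case, for $|t|\le1/2$,

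$$\log\mathbb Ee^{tX}\le\pi\sum_i(e^{tz_i}-1-tz_i)\le t^2V/2 .$$

Take $t=\sqrt{k/V}$ and use $X^k\le(k/(et))^k(e^{tX}+e^{-tX})$. This gives $\mathbb EX^k\le2(kV/e)^{k/2}$, and Markov's inequality proves (5).

In particular, if a fixed set of pairs has $\bar m$ members in $\Pi$ on average, then it has at most $3\bar m+5k$, except with probability $2e^{-k}$.

*One parameter.* Fix $y\in Y_\Delta$ and $x\in\mathcal X$. Let $\bar w=\max(w_y(x),w^*(x))$ and $r=|\log(w_y(x)/w^*(x))|\le2A^2$. The numbers $Z_{(x,\ell)}(y)$ have the sign of $w_y(x)-w^*(x)$. Their magnitudes are $f(e^{t_\ell})$, where

$$f(u)=\min\big(r,(\log(\bar w/u))_+\big).$$

This function is nonincreasing, vanishes for $u\ge2+6\Delta$, and has integral $|w_y(x)-w^*(x)|$. Comparing sums with integrals,

$$\lambda\int_0^\infty f-2\pi r\le\pi\sum_\ell f(e^{t_\ell})\le\lambda\int_0^\infty f .$$

Since $4\pi A^22^n\le1$, summing over $x$ gives $|\mathbb E\hat\Gamma(y)-\lambda\Gamma(y)|\le1$.

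The same upper comparison applies to the nonincreasing function $f^2e^{f/2}$. Substituting $u=\bar we^{-s}$,

$$\int_0^\infty f^2e^{f/2}\,du\le\bar w\int_0^\infty\min(r,s)^2e^{-s/2}\,ds\le\bar w\min(2r^2,16)=O\big(\bar w(1-e^{-r/2})^2\big).$$

Here $\bar w(1-e^{-r/2})^2=(\sqrt{w_y(x)}-\sqrt{w^*(x)})^2$. Lemma 1 therefore gives $\pi\sum_iZ_i^2e^{|Z_i|/2}=O(D)$.

Assume $D\ge k$. Apply (5) to $Z_i$ and to $\psi(Z_i)$, which is at most both $|Z_i|$ and $Z_i^2$. Except with probability $4e^{-k}$,

$$|\hat\Gamma(y)-\lambda\Gamma(y)|=O(\sqrt{kD}),\qquad\sum_{i\in\Pi}\psi(Z_i(y))=O(D).\tag{6}$$

We also need two counts. The set $\mathcal A_y=\{i\in\Pi:s_i(y)\ge-1\}$ has expected size at most $e\lambda W(y)=O(\lambda+D)$.

Let $\mathcal B_y$ consist of those $(x,\ell)\in\Pi$ for which $e^{t_\ell}$ lies in the smallest interval containing $w^*(x)$ and $e^{\pm1/M}w_y(x)$. An interval of length $h$ contains at most $h/\alpha+2$ of the numbers $e^{t_\ell}$. Hence

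$$\mathbb E|\mathcal B_y|\le\lambda\|w_y-w^*\|_1+3\lambda W(y)/M+2\pi2^n=O(D/\sqrt\Delta+D).$$

For a large absolute $C$, it follows that $|\mathcal A_y|\le M$ and $|\mathcal B_y|\le K$, except with probability $4e^{-k}$.

*All parameters.* Take a net in $Y_\Delta$ of radius $1/(AM)$ and size at most $(1+2A^2M)^p$. Choose $k$ of order $p(L+\log D)$, so that the bounds above hold on the whole net with high probability. Because $k$ depends only logarithmically on $D$, we can take $D$ of order $pL$ with $D/k$ larger than any prescribed constant.

Let $y\in Y_\Delta$ have nearest net point $y'$. Then $|s_i(y)-s_i(y')|\le1/M$ for all $i$. So $S(y)\subseteq\mathcal A_{y'}$, and the indices in (d) lie in $\mathcal B_{y'}$. This proves (c) and (d).

Moreover, $\sum_{i\in\Pi}|Z_i(y)-Z_i(y')|\le|\mathcal A_{y'}|/M\le1$ and $\lambda|W(y)-W(y')|=O(1)$. The function $\psi$ is $2$-Lipschitz, and

$$\hat\Gamma(y)-\lambda\Gamma(y)=\sum_{i\in\Pi}Z_i(y)-\lambda\,(W(y)-1).$$

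Thus (6) extends from $y'$ to $y$. This proves (b), and it proves (a) when $D/k$ is large enough. □

### B.3. Proof of Lemma 3

For $\nu\in[0,1]^\Pi$, let $\Psi_\nu$ be (3) with each $\tilde s_i(y)_+$ replaced by $\nu_i\tilde s_i(y)$. Then $\Psi_\nu\le\Psi$. The function $\Psi_\nu$ is $\kappa\|y\|^2$ plus an affine function, so its minimizer $y_\nu$ over $Y$ is found by clipping coordinates. A circuit of width $2K$ can therefore take a sorted list of at most $2K$ members of $\Pi$ with their values $\nu_i$, check the list, and compute $\min_Y\Psi_\nu$.

By the subgradient optimality condition at $y^+$, there is a vector $\nu^+$ for which $y^+$ minimizes $\Psi_{\nu^+}$ and $\Psi_{\nu^+}(y^+)=\Psi(y^+)$. It is supported on indices with $\tilde s_i(y^+)\ge0$. Each such index has $s_i(y^\circ)s_i(y^+)\le0$. It is therefore counted in Lemma 2(d) for $y^\circ$ or for $y^+$, and the support has size at most $2K$.

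Choose a moderate power of two $\delta_1\le\min(1,\eta/(4\lambda A^2))$. On the support of $\nu^+$ we have $|s_i(y^+)|\le2A^2$. So for any moderate $\delta_2$, rounding $\nu^+$ to $O(L)$ bits changes $\Psi_{\nu^+}(y)$ by at most $\delta_2(1+\|y-y^+\|)$. Since $\Psi_{\nu^+}(y)\ge\Psi(y^+)+\kappa\|y-y^+\|^2$ on $Y$, the minimum falls by at most $\delta_2+\delta_2^2/(4\kappa)$. Choose $\delta_2$ so that this is at most $\kappa\delta_1^2/2$.

The largest value of $\min_Y\Psi_\nu$ over such lists lies between $-\|\hat g-\lambda\bar a\|^2/(4\kappa)$ and $\Psi(y^\circ)=0$. Bisection with $O(L)$ queries thus finds $\nu$ with $\min_Y\Psi_\nu\ge\Psi(y^+)-\kappa\delta_1^2$. By strong convexity,

$$\kappa\|y_\nu-y^+\|^2\le\Psi_\nu(y^+)-\Psi_\nu(y_\nu)\le\kappa\delta_1^2 .$$

Round $y_\nu$ to a dyadic point of $Y$ within distance $\delta_1$, and subtract $2A\delta_1$ from its last coordinate. The resulting $y'$ satisfies $a(x)\cdot(y'-y^+)\le0$ for every $x$, and $\|y'-y^+\|\le4A\delta_1$. □

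### B.4. Proof of Theorem 3

Adjoin to $S$ the $p$ known vectors $\kappa e_1,\dots,\kappa e_p$. Their sum is subtracted at the end. Now $|S|\le2M$ and $H=\sum_ia_ia_i^\top\succeq\kappa^2I$.

**Step 1: Preconditioning.** Choose a moderate power of two $\nu_0\ge\|H\|$. Put $\nu_j=2^{-j}\nu_0$ and $H_j=H+\nu_jI$. We construct matrices with $H_j/32\preceq F_j\preceq32H_j$, starting from $F_0=\nu_0I$.

Given $F_j$, let $\omega_i$ be $a_i^\top F_j^{-1}a_i$ rounded up to a power of two. Then $\|\omega\|_1\le64p$ and $a_ia_i^\top/\omega_i\preceq F_j\preceq64H_{j+1}$. For $m$ independent indices drawn in proportion to $\omega$, the matrix

$$\frac1m\sum_{k=1}^m\Big(\frac{\|\omega\|_1}{\omega_{i_k}}a_{i_k}a_{i_k}^\top+\nu_{j+1}I\Big)\tag{7}$$

has mean $H_{j+1}$. Each of its $m$ contributions lies between $0$ and $O(p/m)H_{j+1}$.

We use the matrix Chernoff bound (Tropp, 2012). If independent $p\times p$ matrices satisfy $0\preceq X_k\preceq hI$ and $\sum_k\mathbb EX_k=I$, then their sum has spectrum in $[1/2,3/2]$, except with probability $2pe^{-1/(12h)}$. For $m$ a power of two of order $pL$, the matrix (7) thus lies between $H_{j+1}/2$ and $3H_{j+1}/2$ with high probability. Use Theorem 1 to draw the batch and to estimate $\|\omega\|_1$. Substituting the estimate in (7) gives $F_{j+1}$.

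After $O(L)$ rounds, $\nu_j\le\kappa^2$, and so $H/32\preceq F_j\preceq64H$. Diagonalize $F_j$ by symmetric Gaussian elimination and rescale by powers of two. This gives a rational matrix $Q$ with $I/128\preceq QF_jQ^\top\preceq I/32$. With $u_i=Qa_i$, we have

$$2^{-13}I\preceq U:=\sum_iu_iu_i^\top\preceq I .$$

Let $r_i$ be $\|u_i\|$ rounded up to a power of two. Then

$$r_i\le1,\qquad\sum_ir_i^2\le4p,\qquad\sum_ir_i\le\rho:=3\sqrt{Mp}.$$

The analysis uses the norm

$$|z|_*=\max_i\frac{\max(|u_i\cdot z|,\ |u_i\cdot U^{-1}z|)}{r_i}.$$

It satisfies $|z|_*\le2^{13}\|z\|$. It also satisfies $\|z\|\le200\sqrt p\,|z|_*$, because $\|z\|^2\le2^{13}\sum_i(u_i\cdot z)^2$. Let $\sigma\ge1$ be an integer of order $\sqrt L$, with a large constant. Let $\bar q$ be the least power of two with $\bar q\ge2\sigma/\tau$.

**Step 2: A margin bound.** Draw a batch of $m=O(\rho L\bar q)$ indices in proportion to $r_i$, and call them *guards*. We claim that with high probability, for all $z\in\mathbb R^p$ and $t>0$,

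$$|z\cdot u_i|\le\tfrac12tr_i\ \text{ for all guards}\quad\Longrightarrow\quad\sum_{i:\,|z\cdot u_i|>tr_i}r_i\le\frac{\|z\|^2}{\bar q\,t^2}.\tag{8}$$

By scaling, assume $t=1$. Write $\bar u_i=u_i/r_i$ and start from $z'=0$. While some $i$ has $|(z-z')\cdot\bar u_i|>1/4$, add $\pm\bar u_i/4$ to $z'$, with the sign of that inner product. Each step lowers $\|z-z'\|^2$ by more than $1/16$, so the process stops after $k\le16\|z\|^2$ steps.

The set $\mathcal E(z')=\{i:|z'\cdot\bar u_i|>3/4\}$ contains every index in the sum in (8). Under the hypothesis of (8), it contains no guard. It is empty if $k=0$.

At most $(4M)^k$ vectors $z'$ can arise in $k$ steps. Independent guards miss a fixed set of sampling probability above $C_1kL/m$ with probability at most $e^{-C_1kL}$. Take a union bound over $k\ge1$ and $z'$, with $C_1$ a large constant. With high probability, every missed set $\mathcal E(z')$ arising in $k$ steps has $\sum_{i\in\mathcal E(z')}r_i\le C_1kL\rho/m$. This proves (8) for $m\ge16C_1L\rho\bar q$.

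**Step 3: One sample doubles the precision.** Let $g=\sum_iu_i$. Suppose we have an estimate $\hat g$ and a power of two $q\le\bar q$ such that

$$\bar v:=q(g-\hat g)\quad\text{satisfies}\quad|\bar v|_*\le2\sigma .\tag{9}$$

Fix a dyadic grid of moderate mesh whose cells have diameter at most $2^{-14}/(\sigma\sqrt p)$. Call a grid point $v$ *admissible* if $\|v\|\le600\sigma\sqrt p$ and $|v\cdot u_i|\le3\sigma r_i$ for every guard. The guard vectors are already known, so this test needs no evaluation gates.

Put $K'=\lceil36\bar q\sigma\rho\rceil$. Apply Theorem 1 to tuples $(v,k,i_1,\dots,i_k)$ with $v$ admissible, $0\le k\le K'$ and $i_j\in S$, using the weight

$$e^{-\|v\|^2/2-q\,v\cdot\hat g}\ \frac{q^k}{k!}\prod_{j=1}^k\big(15\sigma r_{i_j}+v\cdot u_{i_j}\big)_+ .\tag{10}$$

Unused positions in the list are fixed to zero. The width is $K'$. We show that with high probability the sampled $v$ lies in the convex set

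$$\mathcal C=\{v:|v-\bar v|_*\le\sigma\}.$$

Define

$$X(v)=\sum_i(15\sigma r_i+v\cdot u_i)_-,\qquad f(v)=\sum_i(15\sigma r_i+v\cdot u_i)_+=15\sigma\sum_ir_i+v\cdot g+X(v).$$

The total weight of an admissible $v$ is

$$e^{-\|v\|^2/2-qv\cdot\hat g}\sum_{k\le K'}\frac{(qf(v))^k}{k!}=c_*\,e^{-\|v-\bar v\|^2/2+qX(v)}\,\Pr\big[\mathrm{Poisson}(qf(v))\le K'\big],$$

where $c_*>0$ does not depend on $v$.

A grid point $v\in\mathcal C$ has $|v|_*\le3\sigma$. It is therefore admissible, with $X(v)=0$ and $f(v)\le18\sigma\rho$. By Markov's inequality, its weight is at least $\frac12c_*e^{-\|v-\bar v\|^2/2}$.

For a general admissible $v$, let $v_0$ be its Euclidean projection on $\mathcal C$, and put $z=v-v_0$. Every index has $|v_0\cdot u_i|\le3\sigma r_i$, so every guard has $|z\cdot u_i|\le6\sigma r_i$. Thus (8) applies for all $t\ge12\sigma$, and

$$X(v)\le\sum_i\big(|z\cdot u_i|-12\sigma r_i\big)_+=\int_{12\sigma}^\infty\sum_{i:\,|z\cdot u_i|>tr_i}r_i\,dt\le\frac{\|z\|^2}{12\sigma\bar q}.$$

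The weight of $v$ is therefore at most $c_*\exp\big(-\|v-\bar v\|^2/2+\mathrm{dist}(v,\mathcal C)^2/8\big)$.

Within the cell of an admissible point, the exponents in these two weight bounds vary by at most $1$, and $|v-\bar v|_*$ varies by at most $\sigma/2$. We may thus compare the sums with integrals. Let $\zeta$ be a standard Gaussian vector, and put

$$\varsigma=\Pr\big[|\zeta|_*>\sigma/2\big]\le8M\exp(-2^{-29}\sigma^2).$$

The fraction of the total weight lying outside $\mathcal C$ is at most

$$\frac{2e^2}{1-\varsigma}\;\mathbb E\Big[e^{\mathrm{dist}(\bar v+\zeta,\,\mathcal C)^2/8}\;\mathbf 1\{|\zeta|_*>\sigma/2\}\Big].\tag{11}$$

By Gaussian isoperimetry (Borell, 1975), the distance from $\zeta$ to a closed set of Gaussian measure at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$. Integration gives $\mathbb E\,e^{\mathrm{dist}(\bar v+\zeta,\mathcal C)^2/4}\le2$. By Cauchy–Schwarz, (11) is $O(\sqrt\varsigma)$. Our choice of $\sigma$ and Theorem 1 now give $v\in\mathcal C$ with high probability.

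Replace $\hat g$ by $\hat g+v/q$. The new error satisfies $|g-\hat g|_*\le\sigma/q$, which is (9) with $2q$ in place of $q$.

**Step 4: The output.** Condition (9) holds for $\hat g=0$ when $q$ is the largest power of two not exceeding $2^{-14}/M$. After $O(L)$ rounds, the last with $q=\bar q$, the error $z=\hat g-g$ satisfies $|z|_*\le\tau/2$.

Put $h_i=u_i\cdot U^{-1}z$. Then $\sum_ih_iu_i=z$ and $|h_i|\le\tau r_i/2$, so $\sum_ih_i^2\le\tau^2p$. Return $Q^{-1}\hat g$ minus the sum of the adjoined vectors. The terms $h_ia_i$ of the adjoined vectors form $\xi$, and (4) follows.

There are $O(L)$ calls to Theorem 1, each making $O(L^2)$ queries. The widths in Steps 1, 2 and 3 are $O(pL)$, $O(\rho L\bar q)$ and $O(\rho\sigma\bar q)$. All are $O(L^{3/2}\sqrt{Mp}/\tau)$. □

### B.5. Proof of Theorem 2

**Initialization.** At $y=(0,-n-B)$ we have $W(y)\le1$, so $G(y)\le1+n+B$. Every data point satisfies $\Lambda(\theta)\ge-B+\theta\cdot\phi(x_i)$. Averaging over the data gives $G(y^*)\ge1-B$. Hence $\Gamma(y)\le\Delta_0$.

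It remains to show that an iteration starting at $y_0$ with $\Gamma(y_0)\le\Delta$ ends with $\Gamma\le\Delta/2$. Let $y_0,\dots,y_J$ be its inner iterates. Assume the event of Lemma 2 and the success of each call to XOR-Sum. Set

$$J=\lceil\log_2(200MA^2)\rceil,\qquad\eta=\frac{D}{100J}.$$

Choose a power of two $\tau\le1/4$ of order $1/J$, and a moderate power of two $\kappa\le1$, such that

$$\tau(CD+p)+\kappa(\sqrt p\,A+4A^2)\le\eta .$$

**The objective of one step.** Suppose $y_j\in Y_\Delta$, and let $S=S(y_j)$. By Lemma 2(c), Theorem 3 applies to $S$. Substitute (4) in (3) and use $s=s_+-s_-$. Up to an additive constant,

$$\Psi(y)=\hat\Gamma(y)+\sum_{i\in S}\big(\tfrac14-h_i\big)s_i(y)_-+\mathrm{err}(y),\tag{12}$$

where

$$\mathrm{err}(y)=\sum_{i\in S}h_iZ_i(y)+\xi\cdot y+\kappa\|y-y_j\|^2 .$$

The coefficients $\frac14-h_i$ lie in $[0,\frac12]$, and the middle sum in (12) vanishes at $y_j$. For $|h|\le\tau$ we have $|hz|\le\tau\psi(z)+h^2/\tau$. Lemma 2(b) and (4) then give

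$$|\mathrm{err}(y)|\le\eta\qquad\text{for all }y\in Y_\Delta .\tag{13}$$

**The iterates stay in $Y_\Delta$.** We prove by induction that $y_j\in Y_\Delta$ and $\hat\Gamma(y_j)\le1.01D+3j\eta$. The case $j=0$ follows from Lemma 2(a).

Let $j<J$, and let $y^+$ minimize $\Psi$ over $Y$. By (12) and (13), any $y\in Y_\Delta$ with $\Psi(y)\le\Psi(y_j)$ satisfies

$$\hat\Gamma(y)\le\hat\Gamma(y_j)+2\eta\le1.04D,$$

and hence $\Gamma(y)\le1.05\Delta$. By convexity, $\Psi\le\Psi(y_j)$ on the segment from $y_j$ to $y^+$. Along this segment, the continuous function $\Gamma$ starts at a value at most $1.05\Delta$ and takes no value in $(1.05\Delta,3\Delta]$. So $\Gamma(y^+)\le1.05\Delta$ and $\hat\Gamma(y^+)\le\hat\Gamma(y_j)+2\eta$.

Also $\|\hat g\|\le2MA+\sqrt p$, so Lemma 3 applies and produces $y_{j+1}$. Passing from $y^+$ to $y_{j+1}$ raises no weight and changes $\lambda\bar a\cdot y$ by at most $\eta$. Therefore

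$$\hat\Gamma(y_{j+1})\le\hat\Gamma(y^+)+\eta,\qquad\lambda\Gamma(y_{j+1})\le\lambda\Gamma(y^+)+\eta,\qquad S(y_{j+1})\subseteq S(y^+).\tag{14}$$

In particular $\Gamma(y_{j+1})\le1.06\Delta$, which completes the induction.

**Contraction.** Define the nonnegative potential

$$\Phi(y)=\sum_{i\in S(y)}s_i(y^*)_- .$$

By Lemma 2(c), $\Phi(y_0)\le2MA^2$.

The function $\Psi-\hat G$ is convex, since it is $\frac14\sum_{i\in S}s_i(y)_-$ plus a convex quadratic. Hence $\Psi(y)-\sum_{i\in S(y^+)}s_i(y)_-$ is also convex, because the subtraction only replaces some hinges $s_i(y)_+$ of $\hat G$ by the affine functions $s_i(y)$. This function agrees with $\Psi$ near $y^+$, so $y^+$ minimizes it over $Y$. Evaluating it at $y^*$ gives

$$\Psi(y^+)+\Phi(y^+)\le\Psi(y^*).$$

By (12) and (13), it follows that $\hat\Gamma(y^+)+\Phi(y^+)\le\frac12\Phi(y_j)+2\eta$. Lemma 2(a) and (14) now yield

$$\lambda\Gamma(y_{j+1})+\Phi(y_{j+1})\le\tfrac12\Phi(y_j)+0.04D .$$

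Iterating this inequality,

$$\lambda\Gamma(y_J)\le2^{-J}\Phi(y_0)+0.08D\le D/2 .$$

Thus $\Gamma(y_J)\le\Delta/2$. Induction on $t$ and (2) give the stated convergence.

**Failure probability.** We used $O(L^3)$ high-probability events. Every loop length is the logarithm of a moderate number, so enlarging a constant increases the number of events only polylogarithmically in that constant. For large enough constants, the union bound is at most $e^{-L}\le\gamma$.

**Cost.** We have $\sqrt{Mp}=O(d\sqrt L\,(1+\Delta^{-1/2}))$ and $1/\tau=O(L)$. Each inner step therefore makes $O(L^3)$ queries of width $O(L^3d(1+\Delta^{-1/2}))$, including those of Lemma 3. There are $O(L^2)$ inner steps in all, and $\Delta\ge\epsilon$. Evaluating the returned points directly at most doubles the cost. This gives the bounds on queries, width and cost.

The matrices $F_j$ have dyadic entries of $O(b+L)$ bits, so $Q$ and the $u_i$ have $\mathrm{poly}(d,b,L)$ bits. Each replica or guard thus needs $\mathrm{poly}(n,d,b,L)$ gates. The logarithm of a nonzero weight (10) is a sum of $O(K')$ terms and has magnitude $K'\,\mathrm{poly}(n,d,b,L)$. Computing each term to $O(L)$ binary places gives the approximation required by Theorem 1. The parity constraints have nearly linear size. Every query, and the work between queries, therefore has size $\epsilon^{-1/2}\,\mathrm{poly}(n,d,b,L)$. □

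### B.6. Proof of Theorem 4

Let $m=\lfloor10^{-4}/\epsilon\rfloor$. For $z\in\{\pm1\}^{d\times m}$, let $\mathcal X_z$ consist of a fixed point $x_0$ and the triples $(j,k,z_{jk})$. Set $c=1$, $\phi(x_0)=0$ and $\phi(j,k,s)=se_j$. The data set is $\{x_0\}$. Each evaluation depends on at most one bit of $z$. With $\bar z_j=\frac1m\sum_kz_{jk}$, we have $l=-\log F$, where

$$F(\theta)=1+m\sum_{j=1}^d(\cosh\theta_j+\bar z_j\sinh\theta_j).$$

**An accurate output correlates with $z$.** Let $\theta\in\Theta$ be the output. Put $f_j=-1$ if $\theta_j\ge0$ and $f_j=1$ otherwise. Call $j$ *wrong* if $f_j\bar z_j<0$. The summand of a wrong $j$ is at least $1$. Replacing $\theta_j$ by $-\bar z_j$ makes it at most $1-\bar z_j^2/2$, because $\cosh t-t\sinh t\le1-t^2/2$.

We have $\min_\Theta F\le F(0)\le2dm$. If the gap is at most $\epsilon$, then $F(\theta)-\min_\Theta F\le4\epsilon dm$, and so $\sum_{j\text{ wrong}}\bar z_j^2\le8\epsilon d$. By Cauchy–Schwarz, in this case

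$$\sum_jf_j\bar z_j\ge\|\bar z\|_1-6d\sqrt\epsilon .$$

The left side is always at least $-\|\bar z\|_1$. For each $z$, its expectation is therefore at least $\frac13\|\bar z\|_1-6d\sqrt\epsilon$.

Now draw $z$ uniformly. Hölder's inequality, applied to the second and fourth moments, gives $\mathbb E|\bar z_j|\ge1/(2\sqrt m)$. Since $\sqrt\epsilon\le1/(100\sqrt m)$,

$$\sum_{j,k}\mathbb E[f_jz_{jk}]\ge d\sqrt m/10 .\tag{15}$$

Let $\mathcal W$ be the worst-case cost. Use the oracle that returns the lexicographically first satisfying input, and regard the answer "none" as last in this order.

**Part 1.** Fix the algorithm's random bits. Consider two matrices $z$ that differ in one bit and lead to different outputs. Look at the first answer on which the two runs differ.

If it is a direct evaluation, it depends on the differing bit, and we charge the pair to either matrix. Otherwise we charge the pair to the matrix that receives the earlier answer $u$. The circuit accepts $u$ under this matrix and rejects it under the other. So one of its evaluation gates, run on $u$ under the charged matrix, depends on the differing bit.

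Each matrix is thus charged at most $\mathcal W$ times. A uniform $z$ has on average at most $2\mathcal W$ bits whose flip changes the output. The term $\mathbb E[f_jz_{jk}]$ is at most the probability that flipping $z_{jk}$ changes $f_j$. The left side of (15) is therefore at most $2\mathcal W$, and $\mathcal W\ge d\sqrt m/20$.

**Part 2.** We simulate the algorithm while reading bits of $z$ only when they are needed. For a query of width one, scan its inputs in order. Read a new bit only if acceptance of the current input depends on it. Each such read ends the scan with probability $1/2$, so the query needs at most two reads in expectation.

For an exact sample, choose one of the $dm+1$ valid points uniformly, reading at most one bit. Accept it with probability $e^{\theta\cdot\phi(x)-1}\ge e^{-2}$, and repeat until acceptance. The whole simulation reads at most $8\mathcal W$ bits in expectation.

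Let $N_j$ be the number of bits read in row $j$, and let $V_j$ be their sum. Each new bit is uniform given the past, so $\mathbb EV_j^2=\mathbb EN_j$. The unread bits have conditional mean zero. Hence

$$\sum_{j,k}\mathbb E[f_jz_{jk}]=\sum_j\mathbb E[f_jV_j]\le\sum_j\sqrt{\mathbb EN_j}\le\sqrt{8d\,\mathcal W}.$$

Comparison with (15) gives $\mathcal W\ge dm/800$. □
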